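# OPTIMALITY CONDITIONS FOR SET-VALUED VECTOR OPTIMISATION UNDER PATH-CONNECTEDNESS AND FINITE CODIMENSION

Claude

*Autonomous unpublished manuscript*

We prove a Farkas-Minkowski type alternative theorem for set-valued maps which contains Huang's theorem for nearly semiconvexlike maps. In place of an interior point, the extended image is assumed to be path-connected and of finite codimension, in a sense made precise below. In place of a fixed convexity weight, we allow mixtures with small, continuously varying weights and small continuous finite-dimensional errors. When the constraint cone has finite codimension, path-connectedness and this mixing property are together necessary and sufficient for the alternative to hold, with a proper multiplier, for every right-hand side. We deduce optimality conditions for weak E-minimisers.

## 1. INTRODUCTION

Multiplier rules in set-valued vector optimisation are usually derived from alternative theorems. The difficult case is that of a constraint cone with empty interior, for example that of equality constraints. Convexity of the closure of the image then gives only approximate solutions of the constraints, and a further assumption is needed to obtain exact ones.

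Huang [7] proved an alternative theorem in this setting under two assumptions on a map $J$ and a cone $U_+$. The map must be nearly semiconvexlike, which means that its extended image is closed under convex combinations with one fixed weight. Also, $J(D)+U_+$ must have an interior point.

Other authors have relaxed the convexity assumption in different ways. Frenk and Kassay [5] use relative interiors, and the papers [17, 18] place the assumption on a cone hull. Sach's ic-cone-convexlikeness [13] requires the interior of the cone hull to be convex and dense in that hull. Equivalent forms of the alternative in terms of quasi-relative interiors are given in [4]. The recent work [14] starts from sets that lie between a convex set and its closure. For cones with empty interior, these approaches take the required interior property as a hypothesis.

In this paper we derive that property. We call a set *thick* if it has finite codimension in the sense of Definition 1. Every cone describing finitely many equalities, together with inequalities ordered by a solid cone, is thick. We also introduce *diffusely semiconvexlike* maps. Their weights may depend continuously on the points being mixed, and small continuous errors are allowed even in the equality constraints. Our results are the following.

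- The alternative holds for a diffusely semiconvexlike map whose extended image is thick and path-connected (Theorem 1). The theorem is stated in a conic form, which includes Huang's theorem, the ic-cone-convexlike case and images that are merely closed under addition.
- For a thick constraint cone, Huang's interior assumption can be deleted if the corresponding constraint map has a path-connected graph and the other map is locally bounded above (Corollary 1). For closed cones in separable Banach spaces, thickness is necessary for this (Proposition 3).
- For a thick constraint cone, our two remaining assumptions characterise the maps for which the alternative holds, with a proper multiplier, for every right-hand side (Theorem 2).

We do not treat images that are not thick, to which quasi-relative interior methods may still apply.

The use of connectedness to produce interior points has a history. Yamabe [16] proved that arcwise connected subgroups of Lie groups are Lie subgroups, and Green and Gustin [6] studied the topology of sets closed under prescribed weights. The closest result known to us is that of Banakh, Jabłońska and Jabłoński [2, Theorem 4]: a sum of $n$ continua in $\mathbb R^n$ with linearly independent chords has an interior point. For a fixed weight in finite dimensions, our Proposition 2 can be deduced from that theorem and [7, Proposition 1]. With variable weights there is no sum of sets to which it could be applied.

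Our proof uses a fixed point argument instead. Combining mixtures with fixed point or inverse function arguments is classical in optimal control [1, 8], where the proportions of a mixture can be prescribed. Here they cannot be prescribed, so we make the weights part of the unknown. Keeping all but a bounded number of summands at chosen points is an idea familiar from the Shapley-Folkman lemma [15], and the adjustment map on the simplex is Nash's [12].

Section 2 contains the notation and the geometric results. Section 3 contains the alternative theorem, its converse and examples. Section 4 gives the optimality conditions.

## 2. NOTATIONS AND PRELIMINARIES

All topological vector spaces are real, and they need not be locally convex. The null element is written $O$. Each finite-dimensional space is given a norm $|\cdot|$, and continuity of a map into it refers to this norm.

Let $U$ be a topological vector space with dual $U^*$, and let $B\subset U$ be nonempty. We write $\operatorname{conv}B$, $\operatorname{aff}B$ and $\operatorname{cl}B$ for the convex hull, affine hull and closure, and $\operatorname{ri}B$ for the interior of $B$ in $\operatorname{aff}B$. Put
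$$\operatorname{cone}(B)=\{tb\mid t>0,\ b\in B\},\qquad \operatorname{lin}B=\operatorname{span}(B-B),$$
$$\Delta_N(\varepsilon)=\Big\{a\in\mathbb R^N\ \Big|\ 0\le a_i\le\varepsilon,\ \sum_i a_i=1\Big\}.$$
If $B$ is convex and $\operatorname{ri}B\ne\emptyset$, then $t\operatorname{ri}B+(1-t)B\subset\operatorname{ri}B$ for $0<t\le1$. In particular, $\operatorname{ri}B$ is then convex and dense in $B$.

The set $B$ is *nearly convex* if $\alpha B+(1-\alpha)B\subset B$ for some $\alpha\in(0,1)$.

**Lemma 1.** *A nearly convex set $B$ with nonempty interior is path-connected.*

**Proof:** By [7, Proposition 1], $t\operatorname{int}B+(1-t)B\subset\operatorname{int}B$ for $0<t<1$. So every point of $B$ is joined to a fixed interior point by a segment in $B$. ∎

**Definition 1:** A set $B\subset U$ is *thick* if there are $b_0\in B$, a balanced open neighbourhood $\Omega$ of $O$ in $U$, and a continuous map $\varphi$ from $\Omega$ into a finite-dimensional subspace of $U$, such that $\varphi(O)=O$ and
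$$b_0+v+\varphi(v)\in B,\qquad\forall v\in\Omega.\tag{1}$$

A set with nonempty interior is thick (take $\varphi=O$). So is every nonempty subset of a finite-dimensional space (take $\varphi(v)=-v$). Translates, supersets and finite products of thick sets are thick.

**Lemma 2.** *Let $B\subset U$ be thick. Then:*

(i) *$\operatorname{lin}B$ is closed and has finite codimension;*

(ii) *$\operatorname{ri}\operatorname{conv}B\ne\emptyset$;*

(iii) *if $B'$ is a nonempty convex relatively open subset of $\operatorname{aff}B$ and $O\notin B'$, then some $u^*\in U^*$ is strictly positive on $B'$.*

**Proof:** Put $L=\operatorname{lin}B$, and let $X$ be a finite-dimensional subspace containing $\varphi(\Omega)$.

(i) We have $v+\varphi(v)\in L$ for $v\in\Omega$, so $L+X=U$. The quotient map $\pi:U\to U/L$ satisfies $\pi(v)=-\pi(\varphi(v))$ on $\Omega$. Hence $\pi$ is continuous for the norm of $U/L$. Thus $L$ is closed, and there is a continuous linear projection of $U$ onto $L$.

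(ii) For $v\in\Omega\cap L$ we have $\varphi(v)\in X\cap L$. Choose a nonempty finite set $B_0\subset B$ with $X\cap L\subset\operatorname{lin}B_0$, and let $b$ be its barycentre. For $v\in L$ near $O$ we have $b-\varphi(v)\in\operatorname{conv}B_0$. Averaging this point with the point in (1) gives $(b_0+b+v)/2\in\operatorname{conv}B$.

(iii) If $O\notin\operatorname{aff}B$, then $\pi$ is a nonzero constant on $\operatorname{aff}B$, and we compose $\pi$ with a suitable functional. Otherwise $\operatorname{aff}B=L$. We then separate $O$ from the open convex subset $B'$ of $L$, and compose the separating functional with the projection onto $L$. ∎

Conversely, suppose that $\operatorname{lin}B$ is closed and of finite codimension, and that $\operatorname{ri}B\neq\emptyset$. Then $B$ is thick: take for $-\varphi$ a projection along $\operatorname{lin}B$ onto a complement. For closed convex subsets of Banach spaces, thickness is therefore the usual finite codimensionality condition [3, 10, 11].

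**Definition 2:** Let $B,Q\subset U$ be nonempty. We say that $B$ *mixes diffusely into* $Q$ if there is a finite-dimensional subspace $X\subset\operatorname{lin}B$ with the following property. For every nonempty compact set $C\subset B$ and every $\varepsilon>0$, there are an integer $N$ and continuous maps $a:C^N\to\Delta_N(\varepsilon)$ and $d:C^N\to X$ such that
$$|d(\xi)|\le\varepsilon\quad\text{and}\quad\sum_{i=1}^Na_i(\xi)\xi_i+d(\xi)\in Q,\qquad\forall\xi=(\xi_1,\dots,\xi_N)\in C^N.$$

Only one mixture of each $N$-tuple is required. Its weights are not prescribed, and some of them may vanish.

**Proposition 1.** *Let $B\subset U$ be nonempty.*

(i) *Suppose there are $k\ge2$, $\kappa<1$ and a continuous map $a:B^k\to\Delta_k(\kappa)$ such that $\sum_i a_i(\xi)\xi_i\in B$ for all $\xi\in B^k$. Then $B$ mixes diffusely into $B$. This applies to every nearly convex set.*

(ii) *If $\alpha B+\beta B\subset B$ for some $\alpha,\beta>0$, then $B$ mixes diffusely into $\operatorname{cone}(B)$.*

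**Proof:** We take $d=O$. In (i), put $\mu_1(\xi)=\sum_i a_i(\xi)\xi_i$, and define $\mu_m:B^{k^m}\to B$ inductively by
$$\mu_{m+1}(\xi^1,\dots,\xi^k)=\mu_1\big(\mu_m(\xi^1),\dots,\mu_m(\xi^k)\big).$$
Then $\mu_m$ is a convex combination of its arguments, with continuous coefficients not exceeding $\kappa^m$.

In (ii), apply the same construction to $\mu_1(\xi)=\alpha\xi_1+\beta\xi_2$. Then $(\alpha+\beta)^{-m}\mu_m$ takes values in $\operatorname{cone}(B)$. It is a convex combination with constant coefficients not exceeding $\big(\max\{\alpha,\beta\}/(\alpha+\beta)\big)^m$. ∎

The next proposition is the main tool of the paper.

**Proposition 2.** *If $B\subset U$ is thick and path-connected, and mixes diffusely into $Q$, then*
$$\emptyset\ne\operatorname{ri}\operatorname{conv}B\subset Q.$$

**Proof:** Nonemptiness is Lemma 2(ii). Fix $y\in\operatorname{ri}\operatorname{conv}B$, put $L=\operatorname{lin}B$, and take $b_0,\Omega,\varphi$ from Definition 1. Since $\varphi(\Omega\cap L)\subset L$, we may choose a finite-dimensional subspace $X\subset L$ containing both $\varphi(\Omega\cap L)$ and the subspace in Definition 2.

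*Step 1. Choice of a compact set.* Let $f_1,\dots,f_m$ be a basis of $X$. For small $t>0$, the points $y\pm tf_l$ and $y+t(y-b_0)$ lie in $\operatorname{conv}B$. The point $y$ is a convex combination of these points and $b_0$, with all coefficients positive. Expand each of them as a convex combination of points of $B$, and split the coefficient of $b_0$ in two. We obtain $n\ge1$ and $b_1,\dots,b_n\in B$, with $b_1=b_0$, such that
$$y=\sum_{j=0}^n\lambda_jb_j,\qquad\lambda_j>0,\qquad\sum_{j=0}^n\lambda_j=1,\qquad X\subset\operatorname{lin}\{b_0,\dots,b_n\}.$$
By the last inclusion, there are linear functionals $T_0,\dots,T_n$ on $X$ such that
$$\sum_jT_j(r)=0,\qquad\sum_jT_j(r)b_j=r,\qquad\forall r\in X.\tag{2}$$
Put $\eta=\frac12\min_j\lambda_j$. Choose $\rho>0$ such that $|T_j(r)|\le\eta$ for all $j$ whenever $|r|\le2\rho$.

Take a path $\gamma:[0,n]\to B$ with $\gamma(j)=b_j$ for all $j$ and $\gamma=b_0$ on $[0,1]$. The functions $h_j(t)=\max\{0,1-|t-j|\}$, $0\le j\le n$, sum to one on $[0,n]$. Hence
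$$g(t)=\gamma(t)-\sum_jh_j(t)b_j$$
is a continuous map into $L$ which vanishes at the integers. For $v\in\Omega\cap L$ and $t\in[0,n]$ define
$$\Gamma(v,t)=\gamma(t)+h_0(t)v+\varphi\big(h_0(t)v\big).$$
The map $\Gamma$ is continuous. Its values lie in $B$, by (1) if $t\le1$ and because $h_0(t)=0$ if $t\ge1$.

The set
$$A=\Big\{-\eta^{-1}\sum_{k=1}^n\beta_kg(t_k)\ \Big|\ \beta_k\in[0,1],\ t_k\in[0,n]\Big\}\subset L$$
is compact, and $[0,1]A=A$. Since $A$ is bounded, there is $\varepsilon_0>0$ such that $\varepsilon_0A\subset\Omega$ and $|\varphi|\le\rho$ on $\varepsilon_0A$. Put
$$C=\Gamma\big(\varepsilon_0A\times[0,n]\big),$$
a compact subset of $B$. Fix $0<\varepsilon<\min\{\varepsilon_0,\rho,\eta/n\}$, and take $N,a,d$ from Definition 2 for $C$ and $\varepsilon$.

*Step 2. A continuous family of $N$-tuples.* Let
$$\Pi=\Big\{p=(p_0,\dots,p_n)\ \Big|\ p_j\ge0,\ \sum_jp_j=1\Big\}.$$
For $p\in\Pi$ put $s_k=p_0+\dots+p_{k-1}$, so that $0=s_0\le s_1\le\dots\le s_{n+1}=1$. With $\chi(t)=\min\{1,\max\{0,t\}\}$, define
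$$\theta_i=\sum_{k=1}^n\chi(i-Ns_k)\in[0,n],\qquad i=1,\dots,N.$$

Call $i$ *exceptional* if $i-1<Ns_k<i$ for some $k\in\{1,\dots,n\}$. There are at most $n$ exceptional indices. If $i$ is not exceptional, then $\theta_i$ is the integer $j$ for which $s_j\le(i-1)/N$ and $s_{j+1}\ge i/N$. In that case $g(\theta_i)=O$ and $p_j>0$.

For $(p,\omega)\in\Pi\times\Delta_N(\varepsilon)$ define
$$c_j=\sum_{i=1}^N\omega_ih_j(\theta_i),\qquad v=-\frac1{\max\{c_0,\eta\}}\sum_{i=1}^N\omega_ig(\theta_i).$$
Then $c\in\Pi$. If $p_j=0$, only exceptional indices contribute to $c_j$. Therefore
$$p_j=0\ \Longrightarrow\ c_j\le n\varepsilon<\eta.\tag{3}$$
Likewise, only exceptional indices contribute to $v$, so $v\in\varepsilon A\subset\varepsilon_0A$. We may thus define
$$\xi=\big(\Gamma(v,\theta_i)\big)_{i=1}^N\in C^N,\qquad r=\sum_{i=1}^N\omega_i\varphi\big(h_0(\theta_i)v\big)+d(\xi)\in X,\qquad\tau_j=\lambda_j-T_j(r).$$
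We have $|r|\le2\rho$. Hence $\tau_j\ge\eta$ for all $j$, and $\sum_j\tau_j=1$ by (2). All these quantities depend continuously on $(p,\omega)$. By construction,
$$\sum_i\omega_i\xi_i+d(\xi)=\sum_jc_jb_j+\Big(\sum_i\omega_ig(\theta_i)+c_0v\Big)+r.\tag{4}$$

*Step 3. The fixed point.* Write $t^+=\max\{t,0\}$ and $\Lambda=\sum_j(\tau_j-c_j)^+$. The continuous map
$$(p,\omega)\longmapsto\left(\Big(\frac{p_j+(\tau_j-c_j)^+}{1+\Lambda}\Big)_{j=0}^n,\ a(\xi)\right)$$
sends the nonempty compact convex set $\Pi\times\Delta_N(\varepsilon)$ into itself. By Brouwer's theorem it has a fixed point. At that point $\omega=a(\xi)$, and $\Lambda p_j=(\tau_j-c_j)^+$ for all $j$.

Suppose $\Lambda>0$. If $p_j>0$, the last equation gives $\tau_j>c_j$. If $p_j=0$, then (3) gives $c_j<\eta\le\tau_j$. So $\tau_j>c_j$ for every $j$, which is impossible because both vectors have sum one. Hence $\Lambda=0$, and comparing sums again gives $c=\tau$.

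In particular $c_0\ge\eta$, so the bracket in (4) vanishes. By (2), the right-hand side of (4) equals $\sum_j\tau_jb_j+r=y$. The left-hand side belongs to $Q$, because $\omega=a(\xi)$. Thus $y\in Q$. ∎

## 3. DIFFUSELY SEMICONVEXLIKE SET-VALUED MAPS AND FARKAS-MINKOWSKI ALTERNATIVE THEOREMS

Let $Z$ and $W$ be topological vector spaces with convex cones $Z_+$ and $W_+$ containing $O$, and with dual cones $Z_+^*$ and $W_+^*$. Assume $\operatorname{int}Z_+\neq\emptyset$, and fix $u\in\operatorname{int}Z_+$. Let $D$ be a nonempty set, and let $G:D\to2^Z$ and $H:D\to2^W$ have nonempty values. Put
$$U=Z\times W,\qquad U_+=Z_+\times W_+,\qquad J(x)=G(x)\times H(x),\qquad J(D)=\bigcup_{x\in D}J(x).$$
The *extended image* of $J$ is
$$M=J(D)+(\operatorname{int}Z_+)\times W_+.$$
It satisfies
$$M+U_+=M,\qquad J(D)+U_++(u,O)\subset M\subset J(D)+U_+\subset\operatorname{cl}M.\tag{5}$$

In [7], $J$ is called *nearly $U_+$-semiconvexlike* if, for some $u'\in\operatorname{int}Z_+$ and $\alpha\in(0,1)$,
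$$\varepsilon(u',O)+\alpha J(x_1)+(1-\alpha)J(x_2)\subset J(D)+U_+,\qquad\forall x_1,x_2\in D,\ \forall\varepsilon>0.$$
By [7, Proposition 5], this holds if and only if $M$ is nearly convex.

**Definition 3:** The map $J$ is *diffusely $U_+$-semiconvexlike* if $M$ mixes diffusely into $M$.

By Proposition 1, every nearly $U_+$-semiconvexlike map is diffusely $U_+$-semiconvexlike. The next two lemmas give tests for the other assumptions of Proposition 2.

**Lemma 3.** *If $W_+$ is thick, or if $\operatorname{int}(J(D)+U_+)\ne\emptyset$, then $M$ is thick.*

**Proof:** In the first case $U_+$ is thick, and in the second case $J(D)+U_+$ is thick. By (5), $M$ contains a translate of each of these sets. ∎

Suppose $D$ is a topological space. We call $G$ *locally bounded above* if every $x\in D$ has a neighbourhood $N_x$ and a point $z_x\in Z$ such that $z_x\in G(x')+Z_+$ for all $x'\in N_x$. Every lower semicontinuous set-valued map has this property: take $z_x\in G(x)+u$.

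**Lemma 4.** *If $D$ is a topological space, $G$ is locally bounded above, and the graph of $H$ is path-connected in $D\times W$, then $M$ is path-connected.*

**Proof:** For $i=0,1$ let $m_i\in M$. Choose $x_i\in D$, $p_i\in G(x_i)$ and $q_i\in H(x_i)$ such that $m_i$ belongs to the convex set
$$M_i=(p_i+\operatorname{int}Z_+)\times(q_i+W_+)\subset M.$$
Join $(x_0,q_0)$ to $(x_1,q_1)$ by a path $(x(t),q(t))$ in the graph of $H$. Finitely many neighbourhoods $N_x$ cover the path $x(\cdot)$. For large $\rho$, we have $\rho u-z\in\operatorname{int}Z_+$ when $z$ is $p_0$, $p_1$ or one of the corresponding points $z_x$. Then $(\rho u,q(t))$ is a path in $M$ from a point of $M_0$ to a point of $M_1$. ∎

We consider the following two systems. An inequality involving a set of real numbers is understood to hold for each of its elements.

**System 1.** There is $x_0\in D$ such that $-G(x_0)\cap\operatorname{int}Z_+\ne\emptyset$ and $-H(x_0)\cap W_+\ne\emptyset$.

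**System 2.** There is $(z^*,w^*)\in Z_+^*\times W_+^*\setminus\{(O,O)\}$ such that
$$\langle G(x),z^*\rangle+\langle H(x),w^*\rangle\ge0,\qquad\forall x\in D.$$

A solution of System 2 is *proper* if it does not vanish identically on $J(D)+U_+$. Note that System 1 is solvable if and only if $O\in M$, or equivalently $O\in\operatorname{cone}(M)$.

**Theorem 1.** *Suppose that $J$ is diffusely $U_+$-semiconvexlike and that $M$ is thick and path-connected. More generally, suppose that some thick path-connected set $B\subset U$ mixes diffusely into $\operatorname{cone}(M)$ and satisfies $M\subset\operatorname{cl}\operatorname{cone}(B)$. Then:*

(i) *If System 2 has a solution with $z^*\ne O$, then System 1 has no solution.*

(ii) *If System 1 has no solution, then System 2 has a proper solution.*

**Proof:** The first set of assumptions implies the second, with $B=M$.

(i) A nonzero $z^*\in Z_+^*$ is strictly positive on $\operatorname{int}Z_+$. So the given solution is strictly positive on $M$, and $O\notin M$.

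(ii) Put $B'=\operatorname{ri}\operatorname{conv}B$. By Proposition 2, $\emptyset\neq B'\subset\operatorname{cone}(M)$, and so $O\notin B'$. By Lemma 2(iii), some $u^*=(z^*,w^*)\in U^*$ is strictly positive on $B'$.

It follows that $u^*$ is nonnegative on $B$, hence on $\operatorname{cl}\operatorname{cone}(B)$, and hence by (5) on $J(D)+U_+$. In particular $u^*$ is bounded below on the cone $U_+$, so $u^*\in Z_+^*\times W_+^*$. Finally, $B'\subset\operatorname{cone}(M)$ shows that $u^*$ is positive at some point of $M$. Thus $u^*$ is a proper solution of System 2. ∎

Theorem 1 contains [7, Theorem 1]. Under the assumptions made there, $M$ is nearly convex and has an interior point by (5), so Lemma 1, Lemma 3 and Proposition 1 apply.

It also covers the ic-cone-convexlike maps of [13]. For these, $B=\operatorname{int}\operatorname{cone}(J(D)+U_+)$ is convex and its closure contains $M$. Moreover $B\subset\operatorname{cone}(M)$, because $b-t(u,O)\in B$ for $b\in B$ and small $t>0$. For the nearly subconvexlike maps of [17], where $W=\{O\}$, one takes the open convex set
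$$B=\operatorname{cl}\operatorname{cone}\big(G(D)+Z_+\big)+\operatorname{int}Z_+=\operatorname{cone}(M).$$

Combining Theorem 1 with Lemmas 3 and 4 gives a statement with no interior condition on the image.

**Corollary 1.** *Let $W_+$ be thick and let $D$ be a topological space. Suppose that $G$ is locally bounded above and that $H$ has a path-connected graph. If $J$ is nearly $U_+$-semiconvexlike, or more generally if $M$ mixes diffusely into $\operatorname{cone}(M)$, then* (i) *and* (ii) *of Theorem 1 hold.*

The cone $W_+$ is thick whenever $W$ is finite-dimensional. It is also thick when $W_+=P\times\{O\}\subset W_1\times\mathbb R^m$ and $\operatorname{int}P\ne\emptyset$.

We next show that, for thick cones, the first set of assumptions in Theorem 1 is the weakest that gives conclusion (ii) for all right-hand sides.

**Theorem 2.** *Let $W_+$ be thick. The following statements are equivalent.*

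(a) *$M$ is path-connected and $J$ is diffusely $U_+$-semiconvexlike.*

(b) *$\operatorname{ri}\operatorname{conv}M\subset M$.*

(c) *For every $y\in U$, conclusion* (ii) *of Theorem 1 holds for the map $J-y$.*

**Proof:** The set $M$ is thick by Lemma 3, and the extended image of $J-y$ is $M-y$. Statement (a) is invariant under translation. So (a) implies (c) by Theorem 1.

Assume (c), and suppose $y\in(\operatorname{ri}\operatorname{conv}M)\setminus M$. Then System 2 for $J-y$ has a proper solution $u^*$. This functional is nonnegative on $\operatorname{conv}(M-y)$ and vanishes at the relative interior point $O$. Hence it vanishes on $M-y$, and by (5) on $J(D)-y+U_+$. This contradicts properness, so (b) holds.

Assume (b), and fix $c\in\operatorname{ri}\operatorname{conv}M$, which exists by Lemma 2. Then
$$m+t(c-m)\in M,\qquad\forall m\in\operatorname{conv}M,\ \forall t\in(0,1].\tag{6}$$
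In particular, $M$ is path-connected.

The cone $U_+$ is thick. So $L_+=\operatorname{lin}U_+$ is closed and has finite codimension, and there is $k\in\operatorname{ri}U_+$. By (5), $L_+\subset\operatorname{lin}M$. Let $X_0$ be a complement of $L_+$ in $\operatorname{lin}M$, and let $\pi:\operatorname{lin}M\to X_0$ be the continuous projection along $L_+$. Put $X=X_0+\mathbb Rk$. Define a continuous affine map $\ell:\operatorname{aff}M\to L_+$ by
$$\ell(m)=c-m-\pi(c-m).$$

Let $C\subset M$ be nonempty and compact, and let $\varepsilon>0$. Since $\ell(C)$ is bounded, there is $\rho>0$ with $\rho k-\ell(m)\in U_+$ for all $m\in C$. By convexity this holds for all $m\in\operatorname{conv}C$. Take $N\ge1/\varepsilon$ and $a_i=1/N$. For $\xi\in C^N$ with mean $\bar\xi$, put
$$d(\xi)=t\big(\pi(c-\bar\xi)+\rho k\big)\in X,$$
where $t\in(0,1]$ is so small that $|d|\le\varepsilon$ on the compact set $C^N$. By (6) and (5),
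$$\bar\xi+d(\xi)=\big(\bar\xi+t(c-\bar\xi)\big)+t\big(\rho k-\ell(\bar\xi)\big)\in M+U_+=M.$$
Thus (a) holds. ∎

**Example 1.** Let $f:\mathbb R^k\times\mathbb R^k\to\mathbb R$ and $h:\mathbb R^k\times\mathbb R^k\to\mathbb R^m$ be arbitrary continuous functions, and let $c\in\mathbb R$. Let $D$ consist of all Lipschitz loops $x:[0,T]\to\mathbb R^k$ with $x(0)=x(T)=O$, where $T>0$ is free. Put $Z_+=[0,\infty)$, $W_+=\{O\}$ and
$$G(x)=\int_0^T\big(f(x,\dot x)-c\big)\,dt,\qquad H(x)=\int_0^Th(x,\dot x)\,dt.$$

Concatenation of loops gives $M+M\subset M$, so Proposition 1(ii) applies. Rescaling time identifies $D$ with the product of $(0,\infty)$ and the space of Lipschitz loops on $[0,1]$ with the Lipschitz norm. On this convex set $G$ and $H$ are continuous.

By Corollary 1, either some loop satisfies $H(x)=O$ exactly and has mean cost less than $c$, or there is a nonzero pair $(z^*,w^*)\in[0,\infty)\times\mathbb R^m$ such that $z^*G+\langle H,w^*\rangle\ge0$ on $D$. No convexity, differentiability or rank condition is imposed on $f$ or $h$.

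An extended image that is closed under addition need not be nearly convex. For $D=[0,\infty)$, $G(x)=\sqrt x$ and $H(x)=x$, with the same cones, the set $M=\{(z,w)\mid w\ge0,\ z>\sqrt w\}$ is closed under addition, but its closure is not convex.

**Example 2.** Let $Z=W=\mathbb R$, $Z_+=[0,\infty)$ and $W_+=\{0\}$. Let $D\subset\mathbb R^2$, and put $G(z,w)=z$, $H(z,w)=w$. If $D$ is dense and does not meet $(-\infty,0)\times\{0\}$, then neither system is solvable. We use two such sets.

(a) Jones [9] constructed a discontinuous additive function $\psi:\mathbb R\to\mathbb R$ with connected graph. The set $D=\{(\psi(w),w)\mid w\in\mathbb R\}$ is dense, connected and midpoint convex. So $M$ is connected and nearly convex. Hence "path-connected" cannot be weakened to "connected" in Theorem 1 or Corollary 1. Parametrising the same example by $w\in\mathbb R$ shows that the local bound on $G$ cannot be omitted from Corollary 1.

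(b) Let $D=\mathbb R^2\setminus\big((-\infty,0]\times\{0\}\big)$. Then $M=D$ is open and path-connected. Any $N$ points of $M$ have a convex combination in $M$ with weights at most $2/N$. This is clear if they all lie on the line $w=0$; otherwise equal weights, slightly perturbed if necessary, give a point off that line. Hence continuity of the weights cannot be omitted from Definition 2.

Further, let $\delta(m)$ be the distance from $m$ to the deleted ray. The continuous weight $t=\delta(m_1)/(2\delta(m_1)+|m_2-m_1|)\in(0,1)$ satisfies $(1-t)m_1+tm_2\in M$ for all $m_1,m_2\in M$. Hence the uniform bound $\kappa<1$ cannot be omitted from Proposition 1(i).

Finally, the assumption on the cone in Corollary 1 is necessary, even for affine maps. The argument rests on the description of compactly epi-Lipschitzian convex sets by Borwein, Lucet and Mordukhovich [3]. We include the part that we need.

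**Proposition 3.** *Let $W$ be a separable Banach space, and let $W_+$ be closed and not thick. Then there are a normed space $D$, a constant map $G$ and a continuous affine map $H$ for which neither system is solvable.*

**Proof:** Choose a compact convex symmetric set $A\subset W$ whose span $D=\bigcup_n nA$ is dense. Let $S$ be the closed unit ball of $W$. We claim that $D+W_+\ne W$.

Suppose otherwise. By Baire's theorem, one of the closed sets $nA+W_+$ has an interior point. So $S\subset A'+W_+$ for some compact set $A'$. Choose a polytope $P$ with $A'\subset P+\frac12S$. Then $S\subset P+W_++\frac12S$. Since $P+W_+$ is closed and convex, comparison of support functions gives
$$\tfrac12S\subset P+W_+.$$

Thus $L=W_+-W_+$ has finite codimension. Each vertex of the polytope $P\cap L$ is a difference of two elements of $W_+$, so $w_0+(P\cap L)\subset W_+$ for some $w_0\in W_+$. It follows that $w_0+(L\cap\frac12S)\subset W_+$. Since $W_+$ is closed and contained in $L$, the subspace $L$ is closed, and $w_0\in\operatorname{ri}W_+$. So $W_+$ is thick, a contradiction.

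Now take $y\notin D+W_+$, and put $G(x)=-u$ and $H(x)=x-y$. System 1 has no solution. If $(z^*,w^*)$ solved System 2, then $w^*$ would be bounded below on the dense subspace $D$, so $w^*=O$. Then $\langle u,z^*\rangle\le0$, which forces $z^*=O$. ∎

## 4. WEAK E-MINIMISERS AND OPTIMALITY CONDITIONS

Let $Y$ be a topological vector space with a pointed convex cone $Y_+$ having nonempty interior. Let $F:D\to2^Y$ have nonempty values, and let $E\subset Y$ be convex with $O\in E$. Consider the problem
$$\min F(x)\quad\text{such that}\quad-G(x)\cap Z_+\ne\emptyset,\quad-H(x)\cap W_+\ne\emptyset,\tag{P}$$
and denote its feasible set by $K$.

**Definition 4:** ([7]) A pair $(x_0,y_0)$ with $x_0\in K$ and $y_0\in F(x_0)$ is a *weak E-minimiser* of (P) if $(y_0-F(K)-E)\cap\operatorname{int}Y_+=\emptyset$.

Put $V_+=Y_+\times Z_+\times W_+$, $I(x)=F(x)\times G(x)\times H(x)$ and
$$M_I=I(D)+(\operatorname{int}Y_+)\times(\operatorname{int}Z_+)\times W_+.$$
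The definitions and results of Section 3 apply to $I$, with $Y\times Z$ in place of $Z$.

**Theorem 3.** *Let $(x_0,y_0)$ be a weak E-minimiser of* (P). *Assume that $I$ is diffusely $V_+$-semiconvexlike and that $M_I$ is thick and path-connected. Then there is a nonzero $(y^*,z^*,w^*)\in Y_+^*\times Z_+^*\times W_+^*$ such that*
$$\langle E,y^*\rangle+\langle F(x),y^*\rangle+\langle G(x),z^*\rangle+\langle H(x),w^*\rangle\ge\langle y_0,y^*\rangle,\qquad\forall x\in D,\tag{7}$$
$$\min\langle G(x_0),z^*\rangle=\min\langle H(x_0),w^*\rangle=0.\tag{8}$$
*If, in addition, $O\in\operatorname{ri}\operatorname{conv}(J(D)+U_+)$, then the multiplier can be chosen with $y^*\ne O$.*

**Proof:** By Proposition 2, $\emptyset\ne\operatorname{ri}\operatorname{conv}M_I\subset M_I$. Put
$$B'=\operatorname{ri}\operatorname{conv}M_I+(E-y_0)\times\{O\}\times\{O\}.$$
Since $Y\times\{O\}\times\{O\}\subset\operatorname{lin}M_I$, the set $B'$ is a convex relatively open subset of $\operatorname{aff}M_I$.

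If $O\in B'$, then $(y_0-e,O,O)\in M_I$ for some $e\in E$. This gives $x\in K$ with $y_0-e\in F(x)+\operatorname{int}Y_+$, contrary to Definition 4. So, by Lemma 2(iii), some $(y^*,z^*,w^*)$ is strictly positive on $B'$. It is nonnegative on $\operatorname{cl}B'$, which contains
$$I(D)+V_++(E-y_0)\times\{O\}\times\{O\}.$$
Hence it belongs to $Y_+^*\times Z_+^*\times W_+^*$ and satisfies (7).

In (7) take $x=x_0$, together with $y_0\in F(x_0)$ and $O\in E$. We obtain
$$\langle p,z^*\rangle+\langle q,w^*\rangle\ge0,\qquad\forall p\in G(x_0),\ \forall q\in H(x_0).$$
Choose $p_0\in G(x_0)\cap(-Z_+)$ and $q_0\in H(x_0)\cap(-W_+)$. Both $\langle p_0,z^*\rangle$ and $\langle q_0,w^*\rangle$ are nonpositive, so both are zero. Taking first $q=q_0$ and then $p=p_0$ gives (8).

Suppose $y^*=O$. Then $(z^*,w^*)$ is nonnegative on $\operatorname{conv}(J(D)+U_+)$. It is strictly positive at the $U$-component of any point of $B'$, and that component lies in $M$. Such a functional cannot vanish at a relative interior point of $\operatorname{conv}(J(D)+U_+)$. Hence $O\notin\operatorname{ri}\operatorname{conv}(J(D)+U_+)$, which proves the last assertion. ∎

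In the terminology of [7], relations (7) and (8) show that $(x_0,\langle y_0,y^*\rangle)$ is an $\langle E,y^*\rangle$-optimiser of the unconstrained Lagrangian problem.

Theorem 3 contains [7, Theorem 3]. There $I$ is nearly $V_+$-semiconvexlike and $(y,O,O)\in\operatorname{int}(I(D)+V_+)$ for some $y\in Y$. So $M_I$ is nearly convex with nonempty interior, and $O\in\operatorname{int}(J(D)+U_+)$. The constraint qualification in Theorem 3 involves only the convex hull of the constraint image.

For finitely many equality constraints, Proposition 1 and Lemmas 3 and 4 give the following consequence.

**Corollary 2.** *Let $D$ be a path-connected topological space, let $H:D\to\mathbb R^m$ be single-valued and continuous, and let $W_+=\{O\}$. Suppose that $F$ and $G$ are locally bounded above and that $I$ is nearly, or more generally diffusely, $V_+$-semiconvexlike. Then every weak E-minimiser of* (P) *has a nonzero multiplier in $Y_+^*\times Z_+^*\times\mathbb R^m$ satisfying* (7) *and* (8). *One can take $y^*\ne O$ if $O\in\operatorname{ri}\operatorname{conv}(J(D)+U_+)$.*
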